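# Unlimited Model Explanations with Differential Privacy at Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local model explanations are computed from sensitive records, and each answer can reveal more about them. Patel, Shokri and Zick gave a differentially private protocol whose explanations are accurate until its privacy budget runs out. We show that one private release can explain every point of $\mathbb R^n$. For their loss and weight function, and $m$ records, its utility loss is $\tilde O(n^{3/2}/(m\epsilon))$ at all points simultaneously. We prove that this is optimal up to logarithmic factors when $m\epsilon\ge n^{5/2}$, and we determine the optimal loss for every polynomial number of queries. For Gaussian weights and their mixtures, we give a polynomial-time release with loss $\tilde O(\sqrt n/(m\epsilon))$, the optimal rate for a single explanation.

## 1 Introduction

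A common way to explain a black-box prediction is to fit a linear function to the model near the point of interest [1]. The fit uses real records, and explanations can expose such records [2]. A service that explains its decisions therefore needs a privacy guarantee covering every answer it will ever give.

Patel, Shokri and Zick [3] formalized this problem for $m$ records with $n$ features. Their basic mechanism spends the whole budget on one explanation and has utility loss $O(\sqrt n\log m/(m\epsilon))$, ignoring the dependence on $\delta$ (their Theorem 3.2). Their main mechanism reuses earlier answers. With $T$ gradient steps it has loss $O(\log T/\sqrt T)$, which they instantiate as $O(\log m/m^{1/4})$ (their Theorem 4.5). It halts when the budget is spent, and the non-interactive phase that follows has no accuracy guarantee. We ask what accuracy is possible when the queries never stop.

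### 1.1 Our Contributions

**One release explains every point (Theorem 3.4).** For a broad class of weights, including the one in the main theorem of [3], we obtain loss $\tilde O(n^{3/2}/(m\epsilon))$ at all points of $\mathbb R^n$ at once. We assume neither bounded data nor strong convexity. The mechanism takes time exponential in $n$.

**Gaussian mixtures allow an efficient release (Theorem 4.1, Corollary 4.2).** For the Gaussian weight used by LIME, a polynomial-time mechanism answers unlimited queries, each with loss $O(\sqrt{n\log(1/\delta)}/(m\epsilon))$. This improves even the single-query bound of [3]. On bounded domains, up to logarithmic factors, the rate holds at all points simultaneously and for every admissible mixture of Gaussians.

**These rates are optimal (Theorem 5.4, Corollary 5.5).** For the weight of [3] and polynomially many queries $k$, the optimal loss is
$$\tilde\Theta\left(\min\left\{1,\ \frac{n^{1/4}}{\sqrt{m\epsilon}},\ \frac{\sqrt{n\min(k,n^2)}}{m\epsilon}\right\}\right).\tag{1}$$
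When $m\epsilon\ge n^{5/2}$, this holds for every $k$. In that range, plain composition is optimal in the worst case up to $n^2$ queries, and all further queries cost only logarithmic factors.

### 1.2 Related Work

Explanations are convex minimization queries, studied by Ullman [4], Feldman, Guzmán and Vempala [5], and Ghazi et al. [6]. The best earlier bound we know for many explanations follows from [6]. It is $\tilde O(n^{1/4}\sqrt{\log(2k)/(m\epsilon)})$ on a domain of size $e^{\tilde O(n)}$. For a net of all queries this gives $\tilde O(n^{3/4}/\sqrt{m\epsilon})$, and our bound is its square. The faster rate in [6] needs strong convexity, whereas the Hessian here may be singular.

Our first mechanism calls the relative-error counting algorithm PREM [7]. It also uses private cluster location by shifted grids [8], selection by pairwise tests [9], and the standard variance bound for convex least squares [10].

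Our second mechanism builds on private kernel sums [11], particularly noisy random Fourier features [12, 13, 14] and decompositions of kernels into exponentials [15]. We apply these ideas to the entire local regression objective, with optimal dependence on $n$.

The single-query rate for general convex losses is due to Bassily, Smith and Thakurta [16]. Our lower bound uses fingerprinting [17, 18] and, as in [19], the trace norm of a query matrix. Combining fingerprinting with reconstruction goes back to [17]; see also [20]. The new step is to produce hard instances from one prescribed radial weight.

## 2 Problem Statement

The explanation dataset consists of $m\ge2$ records $e_i=(x_i,y_i)$, where $x_i\in\mathbb R^n$ and $y_i=f(x_i)\in[-1,1]$ is the output of the black-box model.

### 2.1 Model Explanations

Let $\mathcal C$ be the Euclidean unit ball. Following [3], an explanation $\phi\in\mathcal C$ of a point $z$ has loss
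$$\mathcal L(\phi,z)=\frac1m\sum_i\alpha(\|x_i-z\|)\big(\phi^\top(x_i-z)-y_i\big)^2 .$$
Their main theorem uses the *capped weight*
$$\alpha_c(r)=\min\Big\{1,\frac{c}{2r(1+r)}\Big\}$$
for a constant $c>0$. We call a weight *admissible* if $0\le\alpha\le\alpha_1$. This is their sensitivity condition together with boundedness. Scaling $\alpha$ only scales the loss, so results for admissible weights also cover $\alpha_c$ and $e^{-r^2}$.

With $u=x-z$, define
$$\ell(z,\phi;e)=\alpha(\|u\|)\big[(\phi^\top u)^2-2y\,\phi^\top u\big],\qquad Q(z,\phi)=\sum_i\ell(z,\phi;e_i).$$
Then $Q(z,\phi)=\phi^\top A(z)\phi-2\beta(z)^\top\phi$, where
$$A(z)=\sum_i\alpha(\|u_i\|)u_iu_i^\top\succeq0,\qquad \beta(z)=\sum_i\alpha(\|u_i\|)y_iu_i .$$
The difference $m\mathcal L-Q$ does not depend on $\phi$. Admissibility gives $|\ell|\le1$.

### 2.2 Evaluation Metrics

The entire output must be $(\epsilon,\delta)$-differentially private (DP), where $0<\epsilon\le1$ and $0<\delta\le1/4$. The size $m$ is public, and neighboring datasets differ in one record. Our mechanisms also allow a dummy record with $\ell=0$, which models omission.

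Let $\mathrm{Exc}(z,\phi)=Q(z,\phi)-\min_{\psi\in\mathcal C}Q(z,\psi)$, which is at most $2m$ for admissible weights. If the mechanism answers $\hat\phi(z)$, put
$$\mathcal E(z)=\frac1m\mathbb E\,\mathrm{Exc}(z,\hat\phi(z)),\qquad \mathcal E_\infty(Z)=\frac1m\mathbb E\sup_{z\in Z}\mathrm{Exc}(z,\hat\phi(z)).$$
The first is the utility loss of [3]. The second is stronger and covers any number of adaptively chosen queries in $Z$.

The notations $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $m,n,1/\delta$. Constants may depend on the weight. In upper bounds we assume $m\epsilon\ge1$, since they are trivial otherwise.

## 3 A Non-Interactive DP Mechanism for Model Explanation

Call an admissible weight *regular* if $\theta\mapsto\alpha(\tan\theta)/\cos^2\theta$ is Lipschitz on $[0,\pi/2)$. For $\alpha_c$ this function is
$$\min\Big\{\frac1{\cos^2\theta},\ \frac{c}{2\sin\theta(\sin\theta+\cos\theta)}\Big\},$$
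which is Lipschitz. Up to scaling, Gaussian weights and Lipschitz weights of bounded support are also regular.

### 3.1 Reducing to a Finite Domain

Far from every heavy cluster of records, the zero explanation is nearly optimal. Near such clusters, only $(mn)^{O(n)}$ kinds of record need to be distinguished, however widely the data are spread.

**Lemma 3.1 (Finite Domain).** *Let $\alpha$ be regular. There is an $(\epsilon,\delta)$-DP procedure that outputs a set $Z\subseteq\mathbb R^n$ and rounding maps $e\mapsto\bar e$ on records, $z\mapsto\bar z$ on $Z$, and $\phi\mapsto\bar\phi$ on $\mathcal C$. Each map takes at most $(mn)^{O(n)}$ values, and:*

1. *$|\ell(z,\phi;e)-\ell(\bar z,\bar\phi;\bar e)|\le1/m$ for all records $e$, all $z\in Z$ and all $\phi\in\mathcal C$.*
2. *With probability at least $1-2/m$, $\mathrm{Exc}(z,0)=O(\log(m/\delta)/\epsilon)$ for all $z\notin Z$.*

*Proof.* See Appendix A.

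### 3.2 Comparing Two Explanations

We estimate the difference between the losses of two explanations. The estimation error shrinks with the second moment of that difference, and this moment is small near the optimum.

**Lemma 3.2 (Second-Moment Accuracy).** *Let $G$ be a family of functions $U\to[-2,2]$ with $|U|,|G|\le(mn)^{O(n)}$. There is an $(\epsilon,\delta)$-DP procedure on $U^m$ whose estimates satisfy, with probability at least $1-1/m$,*
$$\Big|\hat g-\sum_ig(e_i)\Big|\le\frac1{32}\sum_ig(e_i)^2+\tilde O(n^{3/2}/\epsilon)\qquad\text{for all }g\in G.$$

**Lemma 3.3 (Second Moment Near the Optimum).** *If $\alpha$ is admissible and $\phi^*$ minimizes $Q(z,\cdot)$ on $\mathcal C$, then for all $\phi\in\mathcal C$,*
$$\sum_i\big(\ell(z,\phi;e_i)-\ell(z,\phi^*;e_i)\big)^2\le8\,\mathrm{Exc}(z,\phi).$$

*Proofs.* See Appendix B.

### 3.3 Privacy and Utility Guarantees

> **Algorithm 1: Explanation by Private Comparisons**
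> 1. Run Lemma 3.1 with budget $(\epsilon/2,\delta/2)$ and publish its output.
> 2. With the remaining budget, apply Lemma 3.2 to the rounded records and the functions $\ell(\bar z,\bar\phi;\cdot)-\ell(\bar z,\bar\psi;\cdot)$, for $z\in Z$ and $\phi,\psi\in\mathcal C$. Publish the estimates $\hat G(z,\phi,\psi)$.
> 3. On query $z$, return $0$ if $z\notin Z$. Otherwise return a minimizer of $\phi\mapsto\max_\psi\hat G(z,\phi,\psi)$.

**Theorem 3.4 (Unlimited Explanations).** *For every regular weight, and in particular for $\alpha_c$, Algorithm 1 is $(\epsilon,\delta)$-DP. On every dataset,*
$$\mathcal E_\infty(\mathbb R^n)=\tilde O\Big(\frac{n^{3/2}}{m\epsilon}\Big).$$

*Proof.* See Appendix C.

## 4 An Efficient Mechanism for Gaussian Mixture Weights

A weight is a *Gaussian mixture* if $\alpha(r)=\int_{(0,\infty)}e^{-s^2r^2/2}\,d\nu(s)$ for a positive measure $\nu$. Put
$$\Gamma=\int(s^{-2}+2s^{-1})\,d\nu(s).$$
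For $e^{-r^2}$ we have $\Gamma<2$. We count real arithmetic operations and draws from the distributions below at unit cost.

> **Algorithm 2: Explanation from a Private Fourier Sketch**
>
> Given $R\ge1$, set $L_0=\lceil C_0n\log(mnR)\rceil$, $J=m^2L_0^2$ and $\sigma=4\sqrt{\ln(2/\delta)}/\epsilon$, where $C_0$ is a large absolute constant.
> 1. For $j\le J$, independently draw $g_j\sim N(0,I_n)$ and $s_j\sim\Gamma^{-1}(s^{-2}+2s^{-1})\,d\nu$, and publish them.
> 2. Publish $F_j=\sum_ie^{\mathrm is_jg_j^\top x_i}+\xi_j$ and $F'_j=\sum_iy_ie^{\mathrm is_jg_j^\top x_i}+\xi'_j$. The real and imaginary parts of all noise terms are independent $N(0,J\sigma^2)$.
> 3. On query $z$, form the quadratic
> $$\hat Q(z,\phi)=\frac\Gamma J\sum_j\frac{\big(\|\phi\|^2-(\phi^\top g_j)^2\big)\mathrm{Re}\big(F_je^{-\mathrm is_jg_j^\top z}\big)-2s_j(\phi^\top g_j)\,\mathrm{Im}\big(F'_je^{-\mathrm is_jg_j^\top z}\big)}{1+2s_j}.$$
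> Replace the negative eigenvalues of its matrix by zero. Return a minimizer over $\mathcal C$, computed to additive accuracy $1$.

**Theorem 4.1 (Efficient Unlimited Explanations).** *Let $\alpha$ be an admissible Gaussian mixture with $\Gamma<\infty$. Algorithm 2 is $(\epsilon,\delta)$-DP. The release and each answer take time polynomial in $m,n,\log R$. For an absolute constant $C$, every dataset and every $z\in\mathbb R^n$,*
$$\mathcal E(z)\le C(1+\Gamma)\frac{\sqrt{n\log(1/\delta)}}{m\epsilon}.$$
*For the ball $B_R$ of radius $R$, the loss $\mathcal E_\infty(B_R)$ obeys the same bound multiplied by $\sqrt{\log(mnR)}$.*

**Corollary 4.2 (All Gaussian Mixtures).** *For every admissible Gaussian mixture and data in $B_R$, running Algorithm 2 with $\nu$ restricted to $s>1/(mR)$ gives*
$$\mathcal E_\infty(B_R)=O\Big(\frac{\sqrt{n\log(1/\delta)}\,\log^{3/2}(mnR)}{m\epsilon}\Big).$$

*Proofs.* See Appendix D.

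For example, $1/(2(1+r)^2)$ is completely monotone in $r^2$, so it is a Gaussian mixture by Bernstein's theorem. It is within a factor $4$ of $\alpha_1$ everywhere. The next section shows that the optimal losses for these two weights nevertheless differ by a factor $\tilde\Theta(n)$ when $m\epsilon\ge n^{5/2}$.

## 5 Limits of Private Model Explanation

We first record a version of the fingerprinting lemma [17, 18]. A *random cluster* is generated by drawing $\mu$ uniformly from $[-1,1]^p$, and then $v_1,\dots,v_b\in\{\pm1\}^p$ with independent entries and $\mathbb E[v_i\mid\mu]=\mu$. Its sum $S=\sum_iv_i$ has independent centered coordinates of variance $\varsigma^2=b(b+2)/3$.

**Lemma 5.1 (Fingerprinting).** *If $O$ is the output of an $(\epsilon',\delta')$-DP algorithm on a random cluster and $\epsilon'\le2$, then*
$$\mathbb E\big\|\mathbb E[S\mid O]\big\|^2\le36\varsigma^2(b^2\epsilon'^2+bp\delta').$$

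We place one cluster at each vertex of a small cube. For $M=2^d$ and $q,h>0$, define the $M\times M$ matrix
$$W_{ts}=\alpha\big(\sqrt{q+h|s\oplus t|}\big),\qquad s,t\in\{0,1\}^d,\tag{2}$$
where $|s\oplus t|$ is Hamming distance. Write $\|W\|_*$ for its trace norm.

**Lemma 5.2 (Trace Norm Forces Utility Loss).** *Let $0\le\alpha\le1$ be continuous, $p=\lfloor n/2\rfloor\ge d+2$ and $\delta\le\epsilon/n$. Suppose $\|W\|_*\ge\kappa M^{3/2}$, where $10^3/\sqrt p\le\kappa\le\min(1,q)$. Set*
$$b=\Big\lfloor\min\Big\{\frac{\kappa\sqrt p}{10^3\epsilon},\frac m2\Big\}\Big\rfloor,$$
*and suppose $M\le\min\{p^2,m/(2b)\}$. Then there are a fixed model $f$ and $M$ fixed queries such that every $(\epsilon,\delta)$-DP mechanism has $\mathcal E(z)\ge\kappa^4b\sqrt M/(500m)$ for some dataset and one of these queries.*

The corner of $\alpha_c$, where the cap takes effect, makes the trace norm nearly as large as possible.

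**Lemma 5.3 (The Corner of the Capped Weight).** *Let $\alpha=\alpha_c$, and let $r_0>0$ solve $2r_0(1+r_0)=c$. For every even $d\ge0$ there are $q\in[r_0^2/2,r_0^2]$ and $h>0$, with $hd\le1$, such that $\|W\|_*=\Omega((1+d)^{-3/2}M^{3/2})$.*

Let $\mathcal E^*(k)$ be the best value of $\max_{j\le k}\mathcal E(z_j)$ that an $(\epsilon,\delta)$-DP mechanism can guarantee over all models, datasets and lists of $k$ queries.

**Theorem 5.4 (Lower Bound).** *Let $n$ exceed a constant depending on the weight, and let $\delta\le\epsilon/n$. For $\alpha_c$ and all $m\ge2$, $k\ge1$,*
$$\mathcal E^*(k)=\Omega\left(\frac1{\log^8n}\min\left\{1,\frac{n^{1/4}}{\sqrt{m\epsilon}},\frac{\sqrt{n\min(k,n^2)}}{m\epsilon}\right\}\right).$$
*For every nonzero continuous admissible weight, $\mathcal E^*(1)=\Omega(\min\{1,\sqrt n/(m\epsilon)\})$. Both bounds hold with data and queries in a ball of constant radius.*

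**Corollary 5.5 (Optimal Utility Loss).** *Under the same conditions, $\mathcal E^*(k)$ for $\alpha_c$ is given by (1) whenever $k\le(mn)^{O(1)}$ or $m\epsilon\ge n^{5/2}$.*

*Proofs.* See Appendices E–H.

## 6 Broader Impact

With a non-interactive release, early or malicious users cannot exhaust the budget and deny explanations to others. However, the utility guarantee is additive. Where few records carry appreciable weight, even the zero explanation meets it, so people in sparse regions may receive uninformative answers. Our guarantees concern the explanation dataset, and the training data need their own protection.

## 7 Conclusions

A fixed privacy budget supports unlimited explanations with loss of order $1/(m\epsilon)$, up to logarithmic factors. The optimal dependence on dimension is $n^{3/2}$ for the capped weight and $\sqrt n$ for Gaussian mixtures. Two questions about the capped weight remain open: whether its rate is achievable in polynomial time, and what the rate is for superpolynomially many queries when $m\epsilon<n^{5/2}$.

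## A Proof of Lemma 3.1

**Locating clusters.** Partition $\mathbb R^n$ by a uniformly shifted grid of side $w=m^4\sqrt n$. Add $\mathrm{Lap}(2/\epsilon)$ noise to the count of each nonempty cell. List the cells whose noisy count exceeds $1+2\ln(2/\delta)/\epsilon$. This is the stability-based histogram, which is $(\epsilon,\delta)$-DP [21].

Let $c_j$ be the centers of the listed cells; there are at most $m$. Let $Z$ be the union of the balls of radius $R_0=w\sqrt n+m$ around them. The rounding maps below depend on the data only through these centers.

Two records within distance $2m$ lie in different cells with probability at most $2m\sqrt n/w=2/m^3$. Hence, with probability at least $1-2/m$, no such pair is separated and all noise values have magnitude at most $4\ln m/\epsilon$. On this event every unlisted cell has at most $\tau=O(\log(m/\delta)/\epsilon)$ records.

Let $z\notin Z$. The records within distance $m$ of $z$ share one cell, and that cell is unlisted. Since $r\alpha(r)\le1/(2(1+r))$, these records contribute at most $\tau/2$ to $\|\beta(z)\|$, and all others together contribute at most $1/2$. Thus $\mathrm{Exc}(z,0)\le2\|\beta(z)\|\le\tau+1$, proving part 2.

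**Rounding.** Let $P(u)=(u,1)/\|(u,1)\|$, and write $P=(P',P_{n+1})$. Its angle from the last coordinate axis is $\theta=\arctan\|u\|$, and
$$\ell=\frac{\alpha(\tan\theta)}{\cos^2\theta}\big[(\phi^\top P')^2-2yP_{n+1}\,\phi^\top P'\big].$$
By regularity, $\ell$ is $O(1)$-Lipschitz in $(P,y,\phi)$. The inequality
$$\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a\|}$$
shows that $P$ is $2$-Lipschitz in $u$.

Suppose $\|z-c_j\|\le R_0$. The linear map $(v,t)\mapsto(v-t(z-c_j),t)$ sends $(x-c_j,1)$ to $(x-z,1)$. It and its inverse have norm at most $1+R_0$. The same inequality therefore gives, for all $x,x'$,
$$\|P(x-z)-P(x'-z)\|\le2(1+R_0)^2\|P(x-c_j)-P(x'-c_j)\|.$$

Call two records equivalent if they agree on $\lfloor y/\gamma\rfloor$ and on $\lfloor P_l(x-c_j)/\gamma\rfloor$ for every coordinate $l$ and center $c_j$. Round each record to a fixed representative of its class, chosen from the centers alone. Round $z$ and $\phi$ to $\gamma$-nets of $Z$ and $\mathcal C$. The total change in $\ell$ is $O(R_0^2\sqrt n\,\gamma)$. Some $\gamma=(mn)^{-O(1)}$ makes this at most $1/m$, and the nets then have size $(mn)^{O(n)}$.

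It remains to count the classes. With $a=(x-c_j,1)$, the value $\lfloor P_l/\gamma\rfloor$ is determined by the signs of $a_l$ and of $a_l^2-t^2\|a\|^2$ for $t\in\gamma\mathbb Z\cap[0,1]$. In total there are $N=O(mn/\gamma)$ such polynomials in $x$. Any $N$ polynomials of degree at most two in $n$ variables realize at most $(CN)^n$ sign patterns in $\{-,0,+\}^N$, for an absolute constant $C$ [22]. There are $O(1/\gamma)$ label classes, so the total is $(mn)^{O(n)}$. ∎

## B Proofs of Lemmas 3.2 and 3.3

**Lemma 3.2.** We use [7, Theorem 3.1]. For a finite family $F$ of predicates on $U$ and $\zeta\in(0,1/2)$, it gives an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-m^{-3}$, estimates every predicate's count $N$ within $\zeta N+\tau/\zeta$. Here
$$\tau=\epsilon^{-1}\sqrt{\log|U|}\,\log(m|F|)\cdot\mathrm{polylog}\big(m,\tfrac1\epsilon,\tfrac1\delta,\tfrac1\zeta,\log|U|,\log|F|\big).$$

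For $g\in G$ and $1\le j\le2m$, let $N_j^\pm=\#\{i:\pm g(e_i)\ge j/m\}$. The quantity $\frac1m\sum_j(N_j^+-N_j^-)$ is within $1$ of $\sum_ig(e_i)$.

For each block $2^l\le j<2^{l+1}$, run the cited algorithm on these predicates, for all $g$, with $\zeta=2^l/(32m)$. Split the budget equally among the at most $\log_2(4m)$ runs. With probability at least $1-1/m$, every $N_j^\pm$ is estimated within
$$\frac{j}{32m}N_j^\pm+\frac{64m}{j}\tau,\qquad\text{where }\tau=\tilde O(n^{3/2}/\epsilon).$$
Define $\hat g$ by substituting these estimates. Its error is at most
$$1+\frac1{32m^2}\sum_i\sum_{j\le m|g(e_i)|}j+128\tau\sum_{j\le2m}\frac1j\ \le\ \frac1{32}\sum_ig(e_i)^2+O(\tau\log m).\qquad∎$$

**Lemma 3.3.** Let $v=\phi-\phi^*$ and $r=\|u\|$. The difference of the two losses on one record is
$$\alpha(r)(v^\top u)\big((\phi+\phi^*)^\top u-2y\big).$$
Admissibility gives $\alpha(r)(1+r)^2\le2$, so its square is at most $8\alpha(r)(v^\top u)^2$. Summing over records gives $8v^\top A(z)v$. By optimality of $\phi^*$,
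$$\mathrm{Exc}(z,\phi)=\nabla_\phi Q(z,\phi^*)^\top v+v^\top A(z)v\ge v^\top A(z)v.\qquad∎$$

## C Proof of Theorem 3.4

Given the output of step 1, rounding sends neighboring datasets to neighboring datasets. Privacy follows by composition and post-processing.

With probability at least $1-3/m$, the events of Lemmas 3.1 and 3.2 both hold. Their failure adds at most $6/m$ to $\mathcal E_\infty$. Assume that they hold. Lemma 3.1 handles every $z\notin Z$.

Fix $z\in Z$, and let $g=\ell(z,\phi;\cdot)-\ell(z,\psi;\cdot)$. Rounding changes each $g(e_i)$ by at most $2/m$. Hence, for a single $\tau=\tilde O(n^{3/2}/\epsilon)$ and all $\phi,\psi$,
$$\big|\hat G(z,\phi,\psi)-Q(z,\phi)+Q(z,\psi)\big|\le\frac1{16}\sum_ig(e_i)^2+\tau .$$
Lemma 3.3 now gives, for every $\psi$,
$$\hat G(z,\phi^*,\psi)\le-\tfrac12\mathrm{Exc}(z,\psi)+\tau\le\tau .$$
The returned $\hat\phi$ therefore has $\max_\psi\hat G(z,\hat\phi,\psi)\le\tau$. Taking $\psi=\phi^*$ and using Lemma 3.3 again,
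$$\tfrac12\mathrm{Exc}(z,\hat\phi)-\tau\le\hat G(z,\hat\phi,\phi^*)\le\tau .$$
So $\mathrm{Exc}(z,\hat\phi)\le4\tau$ for all $z\in Z$ simultaneously. ∎

## D Proofs of Theorem 4.1 and Corollary 4.2

Throughout, $C$ denotes absolute constants.

**Privacy and time.** Each record contributes a vector of norm at most $\sqrt{2J}$ to the sums in step 2. Their sensitivity is at most $2\sqrt{2J}$, so the Gaussian mechanism gives $(\epsilon,\delta)$-DP. Step 3 is post-processing and minimizes a convex quadratic over a ball, which takes polynomial time.

Let $D(z)=\sup_{\phi\in\mathcal C}|\hat Q(z,\phi)-Q(z,\phi)|$. Comparing $\phi$ with $-\phi$ shows that the matrices of the two quadratics differ by at most $D(z)$ in operator norm. Since $A(z)\succeq0$, removing negative eigenvalues changes $\hat Q$ by at most $D(z)$. Thus
$$\mathrm{Exc}(z,\hat\phi(z))\le4D(z)+1.$$

**Unbiasedness.** Differentiating $\mathbb E\cos(g^\top v)=e^{-\|v\|^2/2}$ once and twice in direction $\phi$, at $v=su$, gives
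$$\mathbb E\big[(\phi^\top g)\sin(sg^\top u)\big]=s(\phi^\top u)e^{-s^2\|u\|^2/2},$$
$$\mathbb E\big[(\|\phi\|^2-(\phi^\top g)^2)\cos(sg^\top u)\big]=s^2(\phi^\top u)^2e^{-s^2\|u\|^2/2}.$$
The law of $s_j$ is $\Gamma^{-1}(1+2s)s^{-2}\,d\nu$, so $\mathbb E\hat Q=Q$.

**One pair $(z,\phi)$.** Let $1\le L\le L_0$ and $a_j=\phi^\top g_j$. Without the noise, $\hat Q$ is an average of $J$ independent terms of magnitude at most $\Gamma m(1+a_j^2)$. Bernstein's inequality for subexponential variables bounds its deviation from $Q$ by $C\Gamma m\sqrt{L/J}\le C\Gamma$, except with probability $2e^{-L}$.

Given all $g_j$ and $s_j$, the noise in $\hat Q$ is a centered Gaussian of variance at most $\Gamma^2\sigma^2J^{-1}\sum_j(1+a_j^2)^2$. The $\ell_4$ norm is $1$-Lipschitz, so Gaussian concentration gives
$$\|a\|_4\le(3J)^{1/4}+\sqrt{2L}\le3J^{1/4}$$
except with probability $e^{-L}$. In that case the variance is at most $C\Gamma^2\sigma^2$. Since $\sigma\ge1$,
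$$\Pr\big[|\hat Q(z,\phi)-Q(z,\phi)|>C\Gamma\sigma\sqrt L\big]\le5e^{-L}.\tag{3}$$

**One query.** Take a symmetric $1/4$-net of the unit sphere with at most $2\cdot9^n$ points. A quadratic without constant term is bounded on $\mathcal C$ by four times its largest magnitude on this net, as one sees by separating its even and odd parts. Therefore
$$\Pr\big[\mathrm{Exc}(z,\hat\phi(z))>C(1+\Gamma)\sigma\sqrt L\big]\le10\cdot9^ne^{-L}\qquad(1\le L\le L_0).$$
At $L=L_0$ this probability is at most $1/m$, and $\mathrm{Exc}\le2m$ always. Integrating the tail gives $\mathbb E\,\mathrm{Exc}\le C(1+\Gamma)\sigma\sqrt n$, which is the first bound.

**All queries in $B_R$.** On $\mathbb R^n\times\mathcal C$, the function $\hat Q$ has Lipschitz constant at most
$$\Lambda=\frac{C\Gamma}{J}\sum_j(1+s_j)(1+\|g_j\|)^3(m+|\xi_j|+|\xi_j'|).$$
The total mass of $\nu$ is $\alpha(0)\le1$, so $\Gamma\,\mathbb Es_j=\int(s^{-1}+2)\,d\nu\le\Gamma+2$. Hence
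$$\mathbb E\Lambda\le C(1+\Gamma)n^{3/2}(m+\sigma\sqrt J).$$
The function $Q=\mathbb E\hat Q$ is $\mathbb E\Lambda$-Lipschitz.

Take a net of $B_R\times\mathcal C$ with mesh $1/(n^{3/2}J)$. Passing to it changes $\sup|\hat Q-Q|$ by at most $C(1+\Gamma)\sigma$ in expectation. The logarithm of its size is $O(n\log(nJR))$, which is at most $L_0-\log(5m)$ when $C_0$ is large. A union bound in (3) with $L=L_0$ fails with probability at most $1/m$. It follows that
$$\mathbb E\sup_{z\in B_R}\mathrm{Exc}(z,\hat\phi(z))\le C(1+\Gamma)\sigma\sqrt{L_0}.\qquad∎$$

**Corollary 4.2.** Admissibility gives $\nu((0,t])\le\sqrt e\,\alpha(1/t)\le t^2$. For data and queries in $B_R$, discarding $s\le1/(mR)$ therefore changes $Q$ by at most $m(4R^2+4R)/(mR)^2\le8/m$. The truncated weight is still admissible.

Each interval $(t/2,t]$ with $t\le1$ contributes at most $12$ to $\Gamma$, and $(1,\infty)$ contributes at most $3$. The truncated weight thus has $\Gamma=O(\log(mR))$, and Theorem 4.1 applies. ∎

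## E Proof of Lemma 5.1

Let $\hat\mu=\mathbb E[\mu\mid O]$ and $V=\mathbb E\|\hat\mu\|^2$. The function $G_j(\mu)=\mathbb E[\hat\mu_j\mid\mu]$ is a polynomial. The derivative of the cluster's log-likelihood in $\mu_j$ is $\sum_i(v_{ij}-\mu_j)/(1-\mu_j^2)$. Integration by parts gives
$$\mathbb E\Big[\hat\mu_j\sum_i(v_{ij}-\mu_j)\Big]=\mathbb E[(1-\mu_j^2)\partial_jG_j]=2\mathbb E[\mu_jG_j]=2\mathbb E\hat\mu_j^2 .$$
Thus $2V=\sum_i\mathbb ET_i$, where $T_i=\langle\hat\mu,v_i-\mu\rangle$.

Define $T'_i$ in the same way, but compute $\hat\mu$ from a run in which $v_i$ is replaced by a conditionally independent copy. Then $\mathbb ET'_i=0$ and $\mathbb E|T_i'|\le\sqrt V$. Both variables have magnitude at most $2p$. Integrating the DP inequality over the tails of their positive and negative parts gives
$$\mathbb ET_i\le(e^{\epsilon'}-1)\mathbb E|T_i'|+4p\delta'\le4\epsilon'\sqrt V+4p\delta'.$$
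Since $4b\epsilon'\sqrt V\le V+4b^2\epsilon'^2$, we obtain $V\le4(b^2\epsilon'^2+bp\delta')$.

Under the uniform prior, $\mathbb E[\mu\mid v_1,\dots,v_b]=S/(b+2)$. Hence $\mathbb E[S\mid O]=(b+2)\hat\mu$. The claim follows from $(b+2)^2\le9\varsigma^2$. ∎

## F Proof of Lemma 5.2

**The instance.** Put $\rho=\kappa^2/64$, so that $\rho^2\le q$. For each $s\in\{0,1\}^d$, draw an independent random cluster $(v_{si})_{i\le b}$. Each $v_{si}$ produces two records, and each $t\in\{0,1\}^d$ produces a query:
$$x^\pm_{si}=\Big(\sqrt h\,s,\ 0,\ \pm\frac{\rho v_{si}}{\sqrt p},\ 0\Big),\quad y^\pm_{si}=\pm1,\qquad z_t=\big(\sqrt h\,t,\ \sqrt{q-\rho^2},\ 0,\ 0\big).$$
The four blocks have $d$, $1$, $p$ and $n-d-p-1\ge1$ coordinates. The remaining $m-2bM$ records lie at the origin with label $0$. We realize the labels by a fixed model at the end.

The weight of $x_{si}^\pm$ at $z_t$ is $W_{ts}$. Let $\mathbf S$ be the $M\times p$ matrix of cluster sums. The vector $\beta(z_t)$ vanishes outside the third block. On that block, $\beta(z_t)$ and $A(z_t)$ equal
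$$\beta_t=\frac{2\rho}{\sqrt p}(W\mathbf S)_t,\qquad A_t=\frac{2\rho^2}{p}\sum_sW_{ts}\sum_iv_{si}v_{si}^\top .$$
Let $O$ be the mechanism's output, and put $\lambda=2\rho\varsigma\sqrt M$.

**Privacy prevents estimating $\beta_t$.** Changing one $v_{si}$ changes two records, so $O$ is $(2\epsilon,4\delta)$-DP in each cluster. Let
$$\bar{\mathbf S}=\mathbb E[\mathbf S\mid O],\qquad\Sigma=\frac{\mathbb E(\mathbf S-\bar{\mathbf S})(\mathbf S-\bar{\mathbf S})^\top}{p\varsigma^2}.$$
Then $I-\Sigma=\mathbb E\bar{\mathbf S}\bar{\mathbf S}^\top/(p\varsigma^2)$, so $0\preceq\Sigma\preceq I$. Apply Lemma 5.1 to each cluster, treating the others as internal randomness. By the choice of $b$ and the bounds on $\delta$ and $\kappa$,
$$\mathrm{tr}(I-\Sigma)\le144M(b^2\epsilon^2/p+b\delta)\le\kappa^2M/4 .$$
Using $\|XY\|_*\le\|X\|_F\|Y\|_F$ and $\|W\|_F\le M$,
$$\kappa M^{3/2}\le\|W\Sigma\|_*+\|W(I-\Sigma)\|_*\le\sqrt M\,\|W\Sigma^{1/2}\|_F+\tfrac12\kappa M^{3/2}.$$
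Hence $\mathrm{tr}(W\Sigma W^\top)\ge\kappa^2M^2/4$. Conditional expectation minimizes squared error, so any estimates $\hat\beta_t$ computed from $O$ satisfy
$$\frac1M\sum_t\mathbb E\|\hat\beta_t-\beta_t\|^2\ge\frac{4\rho^2\varsigma^2}{M}\mathrm{tr}(W\Sigma W^\top)\ge\frac{\kappa^2\lambda^2}4.\tag{4}$$

**Accurate explanations estimate $\beta_t$.** Let $\phi_t$ be the third block of the answer at $z_t$, and let $X_t$ be the excess $\mathrm{Exc}$ of that answer. The answer has $Q$-value at least $-2\phi_t^\top\beta_t$. Comparing it with the unit vector along $\beta_t$ (or with $0$ if $\beta_t=0$) gives
$$X_t\ge2(\|\beta_t\|-\phi_t^\top\beta_t)-\|A_t\|.$$
Set $\lambda_t^2=\mathbb E\|\beta_t\|^2\le\lambda^2$ and $\hat\beta_t=\lambda_t\phi_t$. Since $\|\phi_t\|\le1$,
$$\|\hat\beta_t-\beta_t\|^2\le(\lambda_t-\|\beta_t\|)^2+2\lambda_t(\|\beta_t\|-\phi_t^\top\beta_t)\le(\lambda_t-\|\beta_t\|)^2+\lambda(X_t+\|A_t\|).\tag{5}$$

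The entries of $\mathbf S$ are independent and centered, with fourth moment at most $b^2\varsigma^2\le3\varsigma^4$. Consequently the $p$ coordinates of $\beta_t$ are i.i.d. with kurtosis at most $3$, and
$$\mathbb E(\lambda_t-\|\beta_t\|)^2\le\mathrm{Var}(\|\beta_t\|^2)/\lambda_t^2\le2\lambda^2/p .$$
The matrix $A_t$ is a sum of $M$ independent matrices of Frobenius norm at most $2\rho^2b$, and $\|\mathbb EA_t\|\le2\rho^2bM/p$. Since $M\le p^2$ and $b\le\sqrt3\,\varsigma$,
$$\mathbb E\|A_t\|\le2\rho^2b(M/p+\sqrt M)\le4\rho\lambda .$$
We have $2/p+4\rho\le\kappa^2/8$. Combining (4) and (5) yields
$$\frac1M\sum_t\mathbb EX_t\ge\frac{\kappa^2\lambda}8\ge\frac{\kappa^4b\sqrt M}{256\sqrt3}.$$

**A fixed model.** Take $f(x)=\mathrm{sign}(x_n)$, with $\mathrm{sign}(0)=0$, and set the last coordinate of each record to $\eta y$ for a small $\eta>0$. This change acts on each record separately, so it preserves the privacy argument. As $\eta\to0$, continuity of $\alpha$ makes $Q$ converge uniformly over $\mathcal C$ and over the finitely many datasets and queries. Since $256\sqrt3<500$, the claimed bound holds for small $\eta$. ∎

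## G Proof of Lemma 5.3

For $d=0$, take $q=r_0^2$, so that $W=(1)$. Now let $d\ge2$.

The function $a(q)=\alpha_c(\sqrt q)$ equals $1$ for $q\le r_0^2$. On $[r_0^2,\infty)$ it has bounded second derivative, and its right derivative at $r_0^2$ is some $-\gamma<0$.

Put $h=h_0/d$ for a small constant $h_0\le\min(1,r_0^2/2)$. For $j\in\{-1,0,1\}$, let $W^{(j)}$ be the matrix (2) with
$$q=r_0^2-h(d/2+j)\in[r_0^2/2,r_0^2].$$
Each entry of $D=W^{(-1)}-2W^{(0)}+W^{(1)}$ is a second difference of $a$ with step $h$, centered at $r_0^2+h(|s\oplus t|-d/2)$. Therefore
$$D_{ts}=-\gamma h\,\mathbf 1\{|s\oplus t|=d/2\}+O(h^2).$$

The matrix $H_{st}=M^{-1/2}\,\mathrm i^{|s\oplus t|}$ is unitary, being a tensor power of $2^{-1/2}\begin{pmatrix}1&\mathrm i\\ \mathrm i&1\end{pmatrix}$. The fraction of pairs at distance $d/2$ is $\binom d{d/2}2^{-d}\ge1/\sqrt{2d}$. Thus, for small enough $h_0$,
$$\|D\|_*\ge|\mathrm{tr}(HD)|\ge M^{3/2}\Big(\frac{\gamma h}{\sqrt{2d}}-O(h^2)\Big)=\Omega(d^{-3/2}M^{3/2}).$$
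One of the three matrices $W^{(j)}$ has trace norm at least $\|D\|_*/4$. ∎

## H Proofs of Theorem 5.4 and Corollary 5.5

**Theorem 5.4.** For $\alpha_c$, let $\kappa$ be a small constant times $\log^{-3/2}n$, and define $p$ and $b$ as in Lemma 5.2. Let $M$ be the largest power of $4$ not exceeding $\min\{k,p^2,m/(2b)\}$. Then $d\le2\log_2n$, so for large $n$ Lemma 5.3 supplies the hypotheses of Lemma 5.2. We obtain
$$\mathcal E^*(k)=\Omega\Big(\kappa^4\min\Big\{\frac bm\sqrt{\min(k,n^2)},\ \sqrt{\frac bm}\Big\}\Big).$$
The first claim follows from $b/m=\Omega(\kappa\min\{1,\sqrt n/(m\epsilon)\})$ and $\kappa^5=\Omega(\log^{-8}n)$.

For the second claim, choose $q>0$ with $\alpha(\sqrt q)>0$. Apply Lemma 5.2 with $d=0$ and the constant $\kappa=\min\{q,\alpha(\sqrt q)\}$. In both cases $hd\le1$, so the instance lies in a ball of constant radius. ∎

**Corollary 5.5.** It remains to match each term of the lower bound. The bound $O(1)$ is trivial, and Theorem 3.4 gives $\tilde O(n^{3/2}/(m\epsilon))$.

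Each record contributes a vector of Euclidean norm $O(1)$ to $(A(z),\beta(z))$. The Gaussian mechanism therefore releases these pairs for $k$ queries with entrywise noise of standard deviation $\sigma'=O(\sqrt{k\log(1/\delta)}/\epsilon)$. The expected operator norm of each matrix error, and the expected norm of each vector error, are $O(\sigma'\sqrt n)$. Minimizing the noisy quadratics gives loss $\tilde O(\sqrt{nk}/(m\epsilon))$.

These bounds suffice when $m\epsilon\ge n^{5/2}$, because the last term in (1) is then the smallest.

For the remaining term we use the vector-query theorem of [6]. On a finite domain $U$, it gives an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-1/m$, estimates the means of $k$ functions with values in a Euclidean unit ball, each to Euclidean error
$$\tilde O\Big(\log^{1/4}|U|\,\sqrt{\log(2k)/(m\epsilon)}\Big).$$
Spend half the budget on Lemma 3.1, and answer $0$ outside $Z$. For queries in $Z$, spend the other half estimating $(A(\bar z),\beta(\bar z))/m$ on the rounded records. Return a $\phi$ that minimizes the estimated quadratic evaluated at $\bar\phi$. Since $\log|U|=\tilde O(n)$, the loss is $\tilde O(n^{1/4}/\sqrt{m\epsilon})$ whenever $k\le(mn)^{O(1)}$. ∎
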